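\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\renewcommand\labelenumi{(\roman{enumi})}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\rec}{rec}

\begin{document}
\title{\textbf{Near-Optimal Proximity and Sharp Perturbation Resilience of Dynamic String-Averaging for Inconsistent Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the General Dynamic String-Averaging (GDSA) method of Barshad and Censor when neither its input operators nor its output operators have a common fixed point. The iterates then need not converge or even stay bounded. We prove that, nevertheless, for arbitrary closed convex sets in $\mathbb{R}^n$ the upper limit of the constraint violation along the iterates is at most a constant times the infimum of the violation. The constant depends only on $n$ and on one parameter $M$ of the algorithm, and not on the geometry of the sets. We show that the best constant is $M^{\Theta(n)}$. Exponential loss occurs even for Kaczmarz's method switching between two orderings of the equations. In Hilbert space a dimension-free bound holds in the mean, but for three affine subspaces the violation at the $k$-th iterate can exceed $k^{1/2-\epsilon}$ infinitely often. Finally, the bound in $\mathbb{R}^n$ is resilient to nonsummable perturbations of size $O(k^{-1/2})$, and to no monotone sequence of sizes that is not $O(k^{-1/2})$. We apply this to the Superiorization Methodology.
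\end{abstract}

\section{Introduction}

String-averaging projection methods go back to Censor, Elfving and Herman \cite{CEH}. Their dynamic version, in which strings and weights change from one iteration to the next, was analyzed for intersecting sets by Censor and Zaslavski \cite{CZ}; see also \cite{BRZ}. Barshad and Censor \cite{BC25} took up the inconsistent case with their General Dynamic String-Averaging (GDSA) method. They proved weak convergence and resilience to summable perturbations under two assumptions on the \emph{output} operators, that is, on the string averages themselves: each of them recurs with bounded gaps, and all of them have a common fixed point \cite[Theorem 4.8]{BC25}. They point out that assumptions on the \emph{input} operators would be preferable. Their sequel \cite{BC26} also relies on the output operators.

A common fixed point of the output operators is a strong requirement. If $C_1$ and $C_2$ are disjoint, then already $P_{C_2}P_{C_1}$ and $P_{C_1}P_{C_2}$ have none, and a sequence which uses both infinitely often cannot converge. Moreover, convergence by itself does not say that the limit is a reasonable compromise between the constraints. A user who stops the algorithm needs to know how badly the current iterate violates the constraints, compared with the violation that cannot be avoided.

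In this paper we answer that question under assumptions on the input operators and the control only. For closed convex sets $C_1,\dots,C_m$, consider the proximity function $r(x):=\max_i d(x,C_i)$ and its infimum $r_*$. We call the data of the algorithm ``$M$-admissible'' (Definition \ref{def:adm}) if, roughly, every set is treated with weight at least $M^{-1}$ once in every $M$ iterations. In Theorem \ref{thm:main} we prove that in $\mathbb{R}^n$ every GDSA sequence with such data satisfies
\begin{equation}\label{eq:intro}
\limsup_{k\to\infty} r(x^k)\le M^{cn}\,r_*,
\end{equation}
where $c$ is an absolute constant, and we give an estimate for each individual $k$. The sets may be unbounded, the infimum need not be attained, no string average needs to have a fixed point, and no angle or condition number enters.

The form of \eqref{eq:intro} cannot be improved. Three affine subspaces give a lower bound $M^{c'n}r_*$, and in Hilbert space $r(x^k)$ can be unbounded although all hypotheses of \cite[Theorem 4.8]{BC25} other than the common fixed point hold (Theorem \ref{thm:lower}). For Kaczmarz's method with $m$ equations, a fixed ordering loses a factor of at most $2m$, whereas switching between two orderings can lose a factor exponential in $m$ (Example \ref{ex:kacz}). Such iterates are necessarily rare, since the mean of $r(x^k)^2$ obeys a dimension-free bound.

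We also determine how much the iterates may be perturbed, which is the question underlying the Superiorization Methodology (SM). Inequality \eqref{eq:intro} survives summable perturbations, and it survives perturbations of size $O(k^{-1/2})$ in arbitrary directions. For monotone step sizes the latter condition is also necessary (Corollary \ref{cor:sm}).

Earlier work on inconsistent problems, reviewed in \cite{CZak}, mostly takes one of three routes. For a \emph{fixed} operator one has convergence to a cycle or a fixed point when one exists \cite{GPR,BBL,CT}, although for three or more sets the cycles have no variational characterization \cite{BCC}. With \emph{vanishing relaxation} one can approach least-squares solutions; see, e.g., \cite{CEG}. For \emph{arbitrary controls}, boundedness of the iterates is known for affine subspaces of $\mathbb{R}^n$ \cite{ADW,Mesh}, for polyhedra \cite{BT1} and for innately regular affine subspaces of a Hilbert space \cite{BT2}, and Reem and Censor \cite{RC} extended the last result to dynamic string-averaging and to summable perturbations. These bounds depend on the geometry of the family, and boundedness fails for general convex sets \cite{BT1,RC}. We know of no earlier bound of the type \eqref{eq:intro} for dynamic controls.

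Our proof compares the iterates with earlier iterates, instead of with a solution. This device is familiar from the last-iterate analysis of subgradient methods, and the dimension-free half of Proposition \ref{prop:abstract} adapts the argument of Shamir and Zhang \cite{SZ}; see \cite{CD} for incremental methods. Closest in spirit is the work of Beretta, Cesari, Colomboni and Paudice \cite{BCCP}, who determined how the additive error of the last subgradient iterate for one convex function depends on the dimension. The idea that finite dimension limits how far a last iterate can climb is theirs. Here the operator changes at every step and the loss is multiplicative. We control it by a purely metric fact (Theorem \ref{thm:geo}): a sequence in $\mathbb{R}^n$ which keeps approaching all of its earlier terms has $O(n)$ terms.

Section \ref{sec:prel} collects notation and background, and Section \ref{sec:fejer} contains the geometric tool. Section \ref{sec:main} describes the setting and proves the main theorem, whose sharpness is the subject of Section \ref{sec:sharp}. Section \ref{sec:sm} treats superiorization, and Section \ref{sec:concl} concludes.

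\section{Preliminaries}\label{sec:prel}

We write $\mathbb{N}:=\{0,1,2,\dots\}$ and let $\mathcal{H}\ne\{0\}$ be a real Hilbert space. The following notation is used.
\begin{itemize}
\item $n:=\dim\mathcal{H}$, which may be infinite. A bound with $n$ in the exponent is then read as $+\infty$.
\item $Id$ is the identity, and $\Fix U$ is the set of fixed points of $U:\mathcal{H}\to\mathcal{H}$.
\item For a nonempty closed convex set $C$, $P_C$ is the metric projection, $d(\cdot,C)$ is the distance, and $\rec C:=\{v\mid C+v\subset C\}$ is the recession cone, which is a closed convex cone (see \cite[Section 8]{Rock}).
\item $\alpha_+:=\max\{\alpha,0\}$ for $\alpha\in\mathbb{R}$.
\end{itemize}
For $x,y\in\mathcal{H}$ and $\lambda\in\mathbb{R}$ we have
\begin{equation}\label{eq:id}
\|(1-\lambda)x+\lambda y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2+\lambda(\lambda-1)\|x-y\|^2.
\end{equation}

\begin{defn}
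Let $\rho>0$. An operator $U:\mathcal{H}\to\mathcal{H}$ is \emph{$\rho$-firmly nonexpansive} if, for all $x,y\in\mathcal{H}$,
\begin{equation}\label{eq:fne}
\|U(x)-U(y)\|^2\le\|x-y\|^2-\rho\|(x-U(x))-(y-U(y))\|^2.
\end{equation}
\end{defn}

Such an operator is nonexpansive, so $\Fix U$ is closed and convex.

\begin{example}\label{ex:proj}
For $\alpha\in(0,2)$, the relaxed projection $U:=Id+\alpha(P_C-Id)$ is $(2-\alpha)\alpha^{-1}$-firmly nonexpansive \cite[Theorem 2.2.21 and Corollary 2.2.15]{Ceg}. It satisfies $\Fix U=C$ and $\|U(x)-x\|=\alpha\, d(x,C)$.
\end{example}

We need two standard facts.

\begin{lem}\label{lem:rec}
Let $C$ be nonempty, closed and convex. If $\sup_k d(x^k,C)<\infty$, $0<\theta_k\to0$ and $\theta_kx^k\to v$, then $v\in\rec C$.
\end{lem}
\begin{proof}
For $c\in C$, the points $(1-\theta_k)c+\theta_kP_C(x^k)$ eventually lie in $C$ and converge to $c+v$.
\end{proof}

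\begin{lem}\label{lem:trace}
If $n<\infty$ and $G$ is the Gram matrix of $N$ unit vectors in $\mathcal{H}$, then $N^2\le n\sum_{i,j}G_{ij}^2$.
\end{lem}
\begin{proof}
The matrix $G$ has at most $n$ nonzero eigenvalues. Their sum is $N$ and the sum of their squares is $\sum_{i,j}G_{ij}^2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Self-Fej\'er sequences}\label{sec:fejer}

In the inconsistent case there may be no point with respect to which the iterates are Fej\'er monotone. The following notion lets the past of a sequence play that role.

\begin{defn}
A finite sequence $y^0,y^1,\dots,y^N$ in $\mathcal{H}$ is \emph{self-Fej\'er} if its consecutive terms are distinct and
\begin{equation}\label{eq:sf}
\|y^{j+1}-y^i\|\le\|y^j-y^i\|\qquad\text{whenever }0\le i<j<N.
\end{equation}
\end{defn}

The vertices of a regular simplex form such a sequence with $N=n$. The next theorem shows that this is extremal up to an absolute constant, which we have not tried to optimize.

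\begin{thm}\label{thm:geo}
If $n<\infty$, then every self-Fej\'er sequence $y^0,\dots,y^N$ satisfies $N\le403n$.
\end{thm}
\begin{proof}
Translate so that $y^N=0$. For $0\le j<N$ put $u^j:=y^{j+1}-y^j$ and $D_j:=\|u^j\|>0$. By \eqref{eq:sf}, $\|y^i\|\le\|y^j-y^i\|\le D_i$ for $i<j\le N$. Hence
\begin{equation}\label{eq:basic}
\|y^i\|\le D_i\quad(i<N),\qquad D_j\le2D_i\ \text{ and }\ 2\langle y^i,y^j\rangle\le\|y^j\|^2\quad(i<j<N).
\end{equation}
For $i<j<N$ define
\[
B_{ij}:=\|y^j-y^i\|^2-\|y^{j+1}-y^i\|^2=\|y^j\|^2-\|y^{j+1}\|^2+2\langle y^i,u^j\rangle\ge0.
\]
We claim that
\begin{equation}\label{eq:claim}
\sum_{j=i+1}^{N-1}B_{ij}^2D_j^{-2}\le160D_i^2\qquad(0\le i\le N-2).
\end{equation}

Fix $i$. Put $p_0:=i+1$, and let $p_{\nu+1}$ be the least $j\in\{p_\nu+1,\dots,N-1\}$ with $D_j\le D_{p_\nu}/2$, as long as one exists. This splits $\{i+1,\dots,N-1\}$ into consecutive blocks $I_\nu$ with first elements $p_\nu$, and $D_j>D_{p_\nu}/2$ for $j\in I_\nu$. Also $D_{p_\nu}\le2^{1-\nu}D_i$, so
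\begin{equation}\label{eq:Dsum}
\sum_\nu D_{p_\nu}^2\le\tfrac{16}{3}D_i^2.
\end{equation}
By \eqref{eq:basic}, the vectors $h^\nu:=D_{p_\nu}^{-1}y^{p_\nu}$ satisfy $\|h^\nu\|\le1$ and
\[
2\langle h^\nu,h^\mu\rangle\le D_{p_\mu}D_{p_\nu}^{-1}\le2^{\nu-\mu}\qquad(\nu<\mu).
\]
For nonnegative numbers $c_\nu$ it follows that
\[
\Big\|\sum_\nu c_\nu h^\nu\Big\|^2\le\sum_\nu c_\nu^2+\sum_{l\ge1}2^{-l}\sum_\nu c_\nu c_{\nu+l}\le2\sum_\nu c_\nu^2.
\]
Separating positive and negative coefficients gives $\|\sum_\nu c_\nu h^\nu\|^2\le4\sum_\nu c_\nu^2$ for all real $c_\nu$. Now take $c_\nu:=\langle y^i,h^\nu\rangle$. Since $\sum_\nu c_\nu^2=\langle y^i,\sum_\nu c_\nu h^\nu\rangle$, we obtain
\begin{equation}\label{eq:bessel}
\sum_\nu c_\nu^2\le4\|y^i\|^2\le4D_i^2.
\end{equation}
The numbers $B_{ij}$ are nonnegative and telescope in $j$, so
\[
\sum_{j\in I_\nu}B_{ij}\le\|y^{p_\nu}-y^i\|^2-\|y^i\|^2\le D_{p_\nu}\left(D_{p_\nu}+2|c_\nu|\right).
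\]
Thus $\sum_{j\in I_\nu}B_{ij}^2D_j^{-2}\le(2D_{p_\nu}+4|c_\nu|)^2$. By Minkowski's inequality, \eqref{eq:Dsum} and \eqref{eq:bessel}, the sum over $\nu$ is at most $(8/\sqrt3+8)^2D_i^2\le160D_i^2$. This proves \eqref{eq:claim}.

Let $G$ be the Gram matrix of the $N$ unit vectors $D_j^{-1}u^j$. For $j\ge i+2$, the number $2\langle u^i,u^j\rangle=B_{i+1,j}-B_{ij}$ is a difference of nonnegative numbers, so $4\langle u^i,u^j\rangle^2\le B_{ij}^2+B_{i+1,j}^2$. By \eqref{eq:claim} and \eqref{eq:basic},
\[
\sum_{j\ge i+2}G_{ij}^2\le40\left(D_i^2+D_{i+1}^2\right)D_i^{-2}\le200\qquad(0\le i\le N-3).
\]
As $|G_{ij}|\le1$, we get $\sum_{i,j}G_{ij}^2\le N+2N(1+200)=403N$. Lemma \ref{lem:trace} completes the proof.
\end{proof}

We use Theorem \ref{thm:geo} through the following proposition.

\begin{prop}\label{prop:abstract}
Let $F:\mathcal{H}\to[0,\infty)$, $a>0$, $\kappa>1$ and $J\ge1$. Assume that $w^0,\dots,w^J\in\mathcal{H}$ satisfy
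\begin{equation}\label{eq:star}
\|w^j-w^i\|^2\le\|w^{j-1}-w^i\|^2-a\left(F(w^j)-\kappa F(w^i)\right)\qquad(0\le i<j\le J).
\end{equation}
Then:
\begin{enumerate}
\item If $n<\infty$, then $F(w^J)\le\kappa^{403n}\min_{0\le j\le J}F(w^j)$.
\item In every dimension, $F(w^J)\le J^{-1/\kappa}\sum_{j=1}^JF(w^j)$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $F_j:=F(w^j)$.

\textit{(i)} Taking $i=j-1$ in \eqref{eq:star} gives $F_j\le\kappa F_{j-1}$. Let $\mu:=\min_jF_j$. If $\mu=0$, then $F_J=0$. Otherwise let $N\in\mathbb{N}$ be least with $F_J\le\kappa^N\mu$, and define
\[
\tau_\nu:=\max\{j\mid F_j\le\kappa^\nu\mu\},\qquad y^\nu:=w^{\tau_\nu}\qquad(0\le\nu\le N).
\]
Let $\nu<N$. Then $\tau_\nu<J$ and $F_{\tau_\nu+1}\le\kappa^{\nu+1}\mu$, so $\tau_{\nu+1}>\tau_\nu$. Therefore $F(y^{\nu+1})>\kappa^\nu\mu\ge F(y^\nu)$, and $y^{\nu+1}\ne y^\nu$. For every $j>\tau_{\nu+1}$ we have $F_j>\kappa^{\nu+1}\mu\ge\kappa F(y^\nu)$, and \eqref{eq:star} gives $\|w^j-y^\nu\|\le\|w^{j-1}-y^\nu\|$. Hence $y^0,\dots,y^N$ is self-Fej\'er, and $N\le403n$ by Theorem \ref{thm:geo}.

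\textit{(ii)} Put $S_l:=\sum_{j=J-l+1}^JF_j$. For $1\le l<J$, summing \eqref{eq:star} over $j>i:=J-l$ gives $S_l\le\kappa lF_{J-l}$. By Bernoulli's inequality,
\[
S_{l+1}=S_l+F_{J-l}\ge\left(1+(\kappa l)^{-1}\right)S_l\ge\left(1+l^{-1}\right)^{1/\kappa}S_l.
\]
Consequently $S_J\ge J^{1/\kappa}S_1=J^{1/\kappa}F_J$.
\end{proof}

\section{Near-optimal proximity and perturbation resilience of the GDSA method}\label{sec:main}

\subsection{The setting and the algorithm}

Let $U_1,\dots,U_m:\mathcal{H}\to\mathcal{H}$ be $\rho$-firmly nonexpansive input operators, where $\rho>0$, such that each set $C_i:=\Fix U_i$ is nonempty. Nothing is assumed about intersections of these sets. Define
\[
r(x):=\max_{1\le i\le m}d(x,C_i),\qquad r_*:=\inf_{x\in\mathcal{H}}r(x).
\]
The proximity function $r$ is convex and $1$-Lipschitz.

Fix a positive integer $q$. A \emph{string} is a tuple $t=(t(1),\dots,t(|t|))$ of indices from $\{1,\dots,m\}$ with $1\le|t|\le q$, and its operator is $V[t]:=U_{t(|t|)}\cdots U_{t(1)}$. For each $k\in\mathbb{N}$, let $\varOmega_k$ be a nonempty set of strings, let $\omega_k:\varOmega_k\to(0,1]$ be weights with sum $1$, and let $\lambda_k>0$. The output operator and its relaxation are
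\[
T_{(\varOmega_k,\omega_k)}:=\sum_{t\in\varOmega_k}\omega_k(t)V[t],\qquad T_k:=Id+\lambda_k\left(T_{(\varOmega_k,\omega_k)}-Id\right).
\]
Finally, put $\bar\rho:=\min\{\rho q^{-1},1\}$.

\begin{defn}\label{def:adm}
Let $M\ge2$ be an integer. The above data are \emph{$M$-admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] $\|U_i(x)-x\|\ge M^{-1}d(x,C_i)$ for all $i$ and all $x\in\mathcal{H}$.
\item[(A2)] $\bar\rho\ge M^{-1}$, and $\lambda_k\in[M^{-1},1+\bar\rho-M^{-1}]$ for all $k\in\mathbb{N}$.
\item[(A3)] For each $i$ and each $k\in\mathbb{N}$ there is $l\in\{k,\dots,k+M-1\}$ such that the strings of $\varOmega_l$ which contain $i$ have total weight at least $M^{-1}$.
\end{itemize}
For such data we set $\kappa:=64M^7$.
\end{defn}

\begin{rem}
Condition (A1) concerns each operator separately. By Example \ref{ex:proj}, it holds for relaxed projections onto arbitrary closed convex sets with parameters in $[M^{-1},2)$. Condition (A2) is the relaxation range of \cite[Algorithm 4.5]{BC25}. Condition (A3) holds for some $M$ if every index occurs in some string and every pair $(\varOmega_k,\omega_k)$ recurs with bounded gaps, as the output operators do under the $\limsup$-admissibility of \cite[Definition 4.2]{BC25}. It does not, however, require any output operator to be used twice.
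\end{rem}

\begin{alg}[The GDSA algorithm with perturbations]\label{alg:gdsa}
Given $x^0\in\mathcal{H}$ and vectors $e^k\in\mathcal{H}$, set
\[
x^{k+1}:=T_k(x^k)+e^k\qquad(k\in\mathbb{N}).
\]
\end{alg}

We call the sequence \emph{unperturbed} if all $e^k$ vanish.

\subsection{The proximity of the iterates}

Throughout this subsection the data are $M$-admissible. Two lemmata precede the main theorem. For a string $t$ and $x\in\mathcal{H}$, let $z^0:=x$ and $z^j:=U_{t(j)}(z^{j-1})$ be the points visited along the string, and put
\[
\ell_t(x):=\sum_{j=1}^{|t|}\|z^j-z^{j-1}\|,\qquad L_k(x):=\Big(\sum_{t\in\varOmega_k}\omega_k(t)\ell_t(x)^2\Big)^{1/2}.
\]
The first lemma extends estimates that are standard for $r(u)=0$ (see, e.g., \cite{BRZ}) to arbitrary reference points $u$.

\begin{lem}\label{lem:step}
Let $k\in\mathbb{N}$ and $x,u\in\mathcal{H}$. Then:
\begin{enumerate}
\item $\|T_k(x)-u\|^2\le\|x-u\|^2-(2M^2)^{-1}L_k(x)^2+4Mr(u)^2$.
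\item If the strings of $\varOmega_k$ which contain $i$ have total weight at least $M^{-1}$, then $d(x,C_i)\le M^{3/2}L_k(x)$.
\item $\|T_k(x)-x\|\le2L_k(x)$, and $T_k$ is nonexpansive.
\end{enumerate}
\end{lem}
\begin{proof}
\textit{(i)} Let $c:=P_{C_i}(u)$. By \eqref{eq:fne} with $y=c$,
\begin{align*}
\|U_i(x)-u\|^2-\|x-u\|^2&=\|U_i(x)-c\|^2-\|x-c\|^2+2\langle U_i(x)-x,c-u\rangle\\
&\le-\rho\|U_i(x)-x\|^2+2\|U_i(x)-x\|\,r(u).
\end{align*}
Adding these inequalities along a string $t$ and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:string}
\|V[t](x)-u\|^2\le\|x-u\|^2-\bar\rho\,\ell_t(x)^2+2\ell_t(x)r(u).
\end{equation}
Let $V_t:=Id+\lambda_k(V[t]-Id)$. We have $\|V[t](x)-x\|\le\ell_t(x)$ and, by (A2), $\bar\rho-(\lambda_k-1)_+\ge M^{-1}$. Hence \eqref{eq:id} and \eqref{eq:string} give
\begin{align*}
\|V_t(x)-u\|^2&\le\|x-u\|^2-\lambda_k\left(M^{-1}\ell_t(x)^2-2\ell_t(x)r(u)\right)\\
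&\le\|x-u\|^2-\lambda_k(2M)^{-1}\ell_t(x)^2+2\lambda_kMr(u)^2.
\end{align*}
Since $T_k=\sum_t\omega_k(t)V_t$ and $M^{-1}\le\lambda_k\le2$, the convexity of $\|\cdot\|^2$ yields (i).

\textit{(ii)} If $t(j)=i$, then (A1) gives $d(x,C_i)\le\|x-z^{j-1}\|+M\|z^j-z^{j-1}\|\le M\ell_t(x)$. Thus $L_k(x)^2\ge M^{-3}d(x,C_i)^2$.

\textit{(iii)} We have $\|T_k(x)-x\|\le\lambda_k\sum_t\omega_k(t)\ell_t(x)\le2L_k(x)$. Adding \eqref{eq:fne} along a string shows that $V[t]$ is $\bar\rho$-firmly nonexpansive. As $\lambda_k\le1+\bar\rho$, identity \eqref{eq:id} shows that each $V_t$, and hence $T_k$, is nonexpansive.
\end{proof}

\begin{lem}\label{lem:window}
Let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm \ref{alg:gdsa}, and let $z\in\mathcal{H}$ and $k_0\in\mathbb{N}$. Then
\begin{equation}\label{eq:growth}
\|x^l-z\|\le\left(\|x^{k_0}-z\|^2+4M(l-k_0)r(z)^2\right)^{1/2}+\sum_{j=k_0}^{l-1}\|e^j\|\qquad(l\ge k_0).
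\end{equation}
Further, let $k=k_0+JM$ with $J\ge1$, and suppose that $\|e^l\|\le\beta$ for $k_0\le l<k$. Put
\begin{align*}
R&:=2\|x^{k_0}-z\|+4M\sqrt J\,r(z)+2JM\beta,\\
A&:=\kappa\left(r(z)^2+\beta^2+\beta R\right)+16M^5J^{-1}\|x^{k_0}-z\|^2.
\end{align*}
Then
\begin{equation}\label{eq:window}
\frac1J\sum_{j=1}^Jr(x^{k_0+jM})^2\le A\qquad\text{and}\qquad r(x^k)^2\le\min\left\{\kappa^{403n},J^{1-1/\kappa}\right\}A.
\end{equation}
\end{lem}
\begin{proof}
Inequality \eqref{eq:growth} follows by induction from Lemma \ref{lem:step}(i) and from the inequality $((X+Y)^2+Z^2)^{1/2}\le(X^2+Z^2)^{1/2}+Y$, valid for $X,Y,Z\ge0$. In particular, the set $E:=\{z,x^{k_0},x^{k_0+1},\dots,x^k\}$ has diameter at most $R$.

Put $w^j:=x^{k_0+jM}$. Fix $j\in\{1,\dots,J\}$ and let $\Sigma$ be the sum of $L_l(x^l)^2$ over the $M$ indices $l$ with $k_0+(j-1)M\le l<k_0+jM$. For each $i$, (A3) provides one of these indices at which Lemma \ref{lem:step}(ii) applies. Bounding the distance from that $x^l$ to $w^j$ by Lemma \ref{lem:step}(iii), we get
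\[
d(w^j,C_i)\le M^{3/2}\sqrt\Sigma+2\sqrt{M\Sigma}+M\beta\le2M^{3/2}\sqrt\Sigma+M\beta.
\]
Therefore
\begin{equation}\label{eq:rS}
r(w^j)^2\le8M^3\Sigma+2M^2\beta^2.
\end{equation}
Let $u\in E$. For the same indices $l$,
\[
\|x^{l+1}-u\|^2=\|T_l(x^l)-u\|^2+2\langle e^l,x^{l+1}-u\rangle-\|e^l\|^2\le\|T_l(x^l)-u\|^2+2\beta R.
\]
Apply Lemma \ref{lem:step}(i), sum over $l$ and use \eqref{eq:rS}. With $a:=(16M^5)^{-1}$, the result is
\[
\|w^j-u\|^2\le\|w^{j-1}-u\|^2-a\left(r(w^j)^2-\kappa r(u)^2-2M^2\beta^2-32M^6\beta R\right).
\]
Define $F(x):=r(x)^2+\beta^2+\beta R$. Since $\kappa-1\ge32M^6$, we obtain
\[
\|w^j-u\|^2\le\|w^{j-1}-u\|^2-a\left(F(w^j)-\kappa F(u)\right)\qquad(u\in E).
\]
Taking $u=z$ and summing over $j$ gives $J^{-1}\sum_{j=1}^JF(w^j)\le A$. Taking $u=w^i$ gives \eqref{eq:star}. As $r^2\le F$, Proposition \ref{prop:abstract} now yields \eqref{eq:window}.
\end{proof}

We can now prove our main result.

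\begin{thm}\label{thm:main}
Let the data be $M$-admissible, let $\kappa=64M^7$ and $n=\dim\mathcal{H}$, and let $\{x^k\}_{k=0}^\infty$ be generated by Algorithm \ref{alg:gdsa}.
\begin{enumerate}
\item If the sequence is unperturbed, then for every $z\in\mathcal{H}$ and every $k\ge M$,
\[
r(x^k)^2\le2\kappa\min\left\{\kappa^{403n},k^{1-1/\kappa}\right\}\left(r(z)^2+k^{-1}\|x^0-z\|^2\right).
\]
\item If the sequence is unperturbed, then $\limsup_{k\to\infty}k^{-1}\sum_{l=1}^kr(x^l)^2\le\kappa r_*^2$. If it also converges weakly to $x$, then $r(x)\le\sqrt\kappa\,r_*$.
\item Suppose that $n<\infty$ and $\|e^k\|\le\gamma_k+b(k+1)^{-1/2}$ for all $k$, where $b\ge0$, $\gamma_k\ge0$ and $\sum_k\gamma_k<\infty$. Then
\begin{equation}\label{eq:main}
\limsup_{k\to\infty}r(x^k)\le\kappa^{202n}\,r_*.
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
\textit{(i)} Use Lemma \ref{lem:window} with $\beta=0$, $J:=\lfloor k/M\rfloor\ge k/(2M)$ and $k_0:=k-JM<M$. By \eqref{eq:growth}, $\|x^{k_0}-z\|^2\le\|x^0-z\|^2+4M^2r(z)^2$. Hence $A\le2\kappa r(z)^2+32M^6k^{-1}\|x^0-z\|^2$, and (i) follows.

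\textit{(ii)} Average the first inequality of \eqref{eq:window} over $k_0=0,\dots,M-1$, let $J\to\infty$, and take the infimum over $z$. This gives the first assertion, and with it $\liminf_kr(x^k)\le\sqrt\kappa\,r_*$. The second assertion follows because $r$ is weakly lower semicontinuous.

\textit{(iii)} Assume first that all $\gamma_k$ vanish. Fix $z\in\mathcal{H}$ and $\theta\in(0,1/2]$. For large $k$ put
\[
J:=\lfloor\theta k/M\rfloor,\qquad k_0:=k-JM\ge k/2,\qquad\beta:=b\sqrt{2/k}.
\]
Apply Lemma \ref{lem:window} at any point $z'$ with $r(z')\le r(z)$, where $z'$ may depend on $k$. Writing $\delta_k:=\|x^{k_0}-z'\|$, we have $\beta R\le2\beta\delta_k+4b\sqrt{2M\theta}\,r(z)+4\theta b^2$. Therefore
\begin{equation}\label{eq:pert}
r(x^k)^2\le\kappa^{403n+1}\left(r(z)^2+4b\sqrt{2M\theta}\,r(z)+4\theta b^2+\beta^2+2\beta\delta_k+J^{-1}\delta_k^2\right).
\end{equation}
We use \eqref{eq:pert} twice. By \eqref{eq:growth}, $\|x^l-z\|=O(\sqrt l)$. So the choice $z':=z$ gives $\delta_k=O(\sqrt k)$, and $\{r(x^k)\}_{k=0}^\infty$ is bounded.

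Next let $K:=\cap_{i=1}^m\rec C_i$. By the boundedness just proved and Lemma \ref{lem:rec}, every cluster point of the bounded sequence $\{l^{-1/2}(x^l-z)\}_{l\ge1}$ lies in $K$. Since $n<\infty$ and $K$ is a cone, this means that $d(x^l,z+K)=o(\sqrt l)$. For $v\in K$ we have $P_{C_i}(z)+v\in C_i$ for all $i$, so $r(z+v)\le r(z)$. We may thus take $z':=P_{z+K}(x^{k_0})$ in \eqref{eq:pert}. Now $\delta_k=o(\sqrt k)$, and
\[
\limsup_{k\to\infty}r(x^k)^2\le\kappa^{403n+1}\left(r(z)^2+4b\sqrt{2M\theta}\,r(z)+4\theta b^2\right).
\]
Letting $\theta\to0$ and taking the infimum over $z$ gives \eqref{eq:main}, because $403n+1\le404n$.

In the general case write $e^k=f^k+g^k$ with $\|f^k\|\le b(k+1)^{-1/2}$ and $\|g^k\|\le\gamma_k$. Fix $l\in\mathbb{N}$, and let $\{\tilde x^k\}_{k=0}^\infty$ start at $x^0$ and use the perturbations $e^k$ for $k<l$ and $f^k$ for $k\ge l$. The case already treated, with a larger $b$, gives \eqref{eq:main} for this sequence. Since every $T_k$ is nonexpansive, $|r(x^k)-r(\tilde x^k)|\le\|x^k-\tilde x^k\|\le\sum_{j\ge l}\gamma_j$ for all $k$. Letting $l\to\infty$ finishes the proof.
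\end{proof}

\begin{rem}~
\begin{itemize}
\item[(a)] The least-squares proximity function $f:=\frac12\sum_iw_id(\cdot,C_i)^2$, with positive weights of sum $1$, satisfies $(\min_iw_i)\,r^2\le2f\le r^2$. Thus \eqref{eq:main} also bounds $\limsup_kf(x^k)$ by a multiple of $\inf f$.
\item[(b)] For $M$-admissible data, assertion (ii) shows that the limit provided by \cite[Theorem 4.8]{BC25} minimizes $r$ up to the dimension-free factor $8M^{7/2}$.
\item[(c)] Under the assumptions of (iii), $r_*=0$ implies $r(x^k)\to0$, even if the sets do not intersect. If the sets have no common nonzero direction of recession, then (iii) and Lemma \ref{lem:rec} show that the iterates are bounded.
\item[(d)] For relaxed projections onto hyperplanes, half-spaces or hyperslabs in any $\mathcal{H}$, the component of $x^k$ in the span of the normals is itself a GDSA sequence and determines $r(x^k)$. So $n$ may be replaced by the dimension of that span, which is at most $m$.
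\end{itemize}
\end{rem}

Some assumption like (A1) is needed, even for a single fixed string in the plane.

\begin{example}
Identify $\mathbb{R}^2$ with $\mathbb{C}$, let $0<\theta<\pi/2$, and put $\alpha:=\frac12(1+e^{2\mathrm{i}\theta})$. The operators $U_1(x):=\alpha x$ and $U_2(x):=1+\bar\alpha(x-1)$ are averages of the identity and a rotation, so they are $1$-firmly nonexpansive. Here $C_1=\{0\}$, $C_2=\{1\}$ and $r_*=1/2$. The iterates of $U_2U_1(x)=x\cos^2\theta+1-\bar\alpha$ converge to a point of modulus $1/\sin\theta$, which tends to infinity as $\theta\to0$.
\end{example}

\section{The sharpness of the estimates}\label{sec:sharp}

In this section all input operators are metric projections, each $\varOmega_k$ consists of one string, and $\lambda_k=1$.

\subsection{The dependence on the dimension}

We construct a chain of equations along which the control passes a residual, multiplying it at every link. Fix integers $p>100$ and $N\ge1$. Write points of $\mathbb{R}^{2N+1}$ as $(\xi,\zeta)$ with $\xi=(\xi_1,\dots,\xi_N)$ and $\zeta=(\zeta_1,\dots,\zeta_{N+1})$, and introduce the constants $\xi_0:=1$ and $\xi_{N+1}:=0$. For $1\le j\le N+1$, let $\nu_j\in\{1,2\}$ be the number of genuine coordinates among $\xi_{j-1}$ and $\xi_j$, and put
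\[
\pi_j:=\tfrac14p^{\,j-N-1},\qquad\sigma_j:=\Big(\frac{\pi_j}{1-\nu_j\pi_j}\Big)^{1/2},\qquad g_j(\xi,\zeta):=\zeta_j-\sigma_j(\xi_{j-1}-\xi_j).
\]
Let $H_j$ be the hyperplane $g_j=0$, and define
\[
C_1:=\bigcap_{j\text{ odd}}H_j,\qquad C_2:=\bigcap_{j\text{ even}}H_j,\qquad C_3:=\{(\xi,\zeta)\mid\zeta=0\}.
\]
The two output operators are $W_1:=P_{C_3}P_{C_1}$ and $W_2:=P_{C_3}P_{C_2}$.

Hyperplanes of the same parity involve disjoint sets of coordinates, and $\sigma_j^2/(1+\nu_j\sigma_j^2)=\pi_j$. The formula for the projection onto a hyperplane therefore shows that $W_i$ acts on $C_3$ as follows. For every $j\equiv i\pmod2$,
\begin{equation}\label{eq:exchange}
\xi_j\mapsto(1-\pi_j)\xi_j+\pi_j\xi_{j-1},\qquad\xi_{j-1}\mapsto(1-\pi_j)\xi_{j-1}+\pi_j\xi_j,
\end{equation}
except that the constants $\xi_0$ and $\xi_{N+1}$ do not change. In particular, $W_1$ and $W_2$ preserve the set $Q:=\{(\xi,0)\mid\xi_1,\dots,\xi_N\ge0\}$. Moreover, $d((\xi,0),H_j)=\sqrt{\pi_j}\,|\xi_{j-1}-\xi_j|$, so
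\begin{equation}\label{eq:rchain}
r(0)=\tfrac12p^{-N/2}\qquad\text{and}\qquad r(\xi,0)\ge\tfrac12|\xi_N|.
\end{equation}
Finally, $r_*>0$. Indeed, $\sum_j\sigma_j^{-1}(\zeta_j-g_j)=1$ identically, while each $|\zeta_j|$ and each $|g_j|$ is at most a constant multiple of $r$.

A \emph{block of type} $i\in\{1,2\}$ consists of $p$ applications of $W_i$ followed by one application of $W_{3-i}$. For $1\le j\le N$, \emph{phase} $j$ consists of $\pi_{j+1}^{-1}=4p^{N-j}$ blocks of the type $i\equiv j\pmod2$. A \emph{round} consists of the phases $1,2,\dots,N$ in this order, and has at most $5p^N$ iterations. In any concatenation of blocks, both $W_1$ and $W_2$ occur among every $p+2$ consecutive iterations. Every such control is thus $(p+2)$-admissible, and also $\limsup$-admissible in the sense of \cite{BC25}.

\begin{lem}\label{lem:chain}
If phase $j$ starts at a point of $Q$ with $\xi_{j-1}=h$, then it ends at a point of $Q$ with $\xi_j\ge h/10$. Consequently, a round which starts anywhere in $Q$ ends at a point $x$ with $r(x)\ge\frac12\,10^{-N}$.
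\end{lem}
\begin{proof}
Let $i\equiv j\pmod 2$. Suppose that $W_i$ has been applied $l$ times and $W_{3-i}$ has been applied $l'$ times since the phase began, and put $\Pi:=(1-\pi_j)^l(1-\pi_{j+1})^{l'}$. We claim that
\[
\xi_{j-1}\ge\Pi h\qquad\text{and}\qquad\xi_j\ge l\pi_j\Pi h.
\]
This holds initially. By \eqref{eq:exchange} and nonnegativity, $W_{3-i}$ leaves each of $\xi_{j-1}$ and $\xi_j$ at least $1-\pi_{j+1}$ times its previous value, because the numbers $\pi_1,\pi_2,\dots$ increase. The operator $W_i$ leaves $\xi_{j-1}$ at least $1-\pi_j$ times its previous value, and replaces $\xi_j$ by
\[
(1-\pi_j)\xi_j+\pi_j\xi_{j-1}\ge(l+1)\pi_j(1-\pi_j)\Pi h.
\]
The claim follows by induction. At the end of the phase, $l=\pi_j^{-1}$ and $l'=\pi_{j+1}^{-1}$. Since $(1-s)^{1/s}\ge(3/4)^4$ for $0<s\le1/4$, we then have $\xi_j\ge(3/4)^8h\ge h/10$. As $\xi_0=1$, a round ends with $\xi_N\ge10^{-N}$, and \eqref{eq:rchain} applies.
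\end{proof}

\begin{thm}\label{thm:lower}
In each of the following cases there are three closed affine subspaces with $r_*>0$, and an unperturbed GDSA sequence with $M$-admissible data and $\limsup$-admissible output operators, which has the stated property.
\begin{enumerate}
\item For $\mathcal{H}=\mathbb{R}^n$ with $n\ge3$, and for every $M\ge103$,
\[
\limsup_{k\to\infty}r(x^k)\ge\Big(\frac{\sqrt{M-2}}{10}\Big)^{\lfloor(n-1)/2\rfloor}r_*.
\]
\item For $\mathcal{H}=\ell_2$, for every $\epsilon\in(0,1/2]$ and every $M>2+10^{1/\epsilon}$,
\[
\limsup_{k\to\infty}k^{\epsilon-1/2}\,r(x^k)=\infty.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Put $p:=M-2$.

\textit{(i)} Let $N:=\lfloor(n-1)/2\rfloor$, adding one free coordinate if $n$ is even. Start at $0$ and repeat the round forever. By Lemma \ref{lem:chain} and \eqref{eq:rchain}, at the end of every round $r(x^k)\ge(\sqrt p/10)^Nr(0)\ge(\sqrt p/10)^Nr_*$.

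\textit{(ii)} Identify $\mathcal{H}$ with the Hilbert sum of the spaces $\mathbb{R}^{2N+1}$, $N\ge1$. Denote the above sets in the $N$-th summand by $C_i^{(N)}$, put $a_N:=N^{-1}p^{N/2}$, and let $C_i$ consist of all points of $\mathcal{H}$ whose $N$-th component lies in $a_NC_i^{(N)}$ for every $N$. By \eqref{eq:rchain}, $d(0,a_NC_i^{(N)})\le(2N)^{-1}$, which is square summable. Hence the $C_i$ are nonempty closed affine subspaces, and the projections onto them act componentwise. The first component shows that $r_*>0$.

Start at $0$ and use the control of the round for $N=1$, then that of the round for $N=2$, and so on. Every component stays in its own set $Q$ at all times. The $N$-th round ends at a time $k_N\le6p^N$, and Lemma \ref{lem:chain}, applied to the $N$-th component, gives $r(x^{k_N})\ge\frac12a_N10^{-N}$. Since $p^\epsilon>10$,
\[
k_N^{\epsilon-1/2}\,r(x^{k_N})\ge\frac{1}{2\sqrt6\,N}\Big(\frac{p^\epsilon}{10}\Big)^N\to\infty.\qedhere
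\]
\end{proof}

Let $\Gamma(n,M)$ be the least constant such that $\limsup_kr(x^k)\le\Gamma(n,M)\,r_*$ for all unperturbed GDSA sequences in $\mathbb{R}^n$ with $M$-admissible data.

\begin{cor}
For $n\ge3$ and $M\ge200$ we have $M^{n/64}\le\Gamma(n,M)\le M^{1616n}$.
\end{cor}
\begin{proof}
In this range $(M-2)/100\ge M^{1/8}$, $\lfloor(n-1)/2\rfloor\ge n/4$ and $\kappa\le M^8$. Apply Theorems \ref{thm:lower}(i) and \ref{thm:main}(iii).
\end{proof}

\begin{example}[Kaczmarz's method]\label{ex:kacz}
Consider $m$ hyperplanes in Euclidean space, and let one iteration be a sweep which projects once onto each of them. If the ordering is fixed, the iterates converge to a fixed point $x$ of the string operator \cite{Tan}. Then \eqref{eq:string}, with $\bar\rho=m^{-1}$, gives $r(x)\le\ell_t(x)\le2m\,r_*$.

Now take $p=400$ and $Z_j:=\{(\xi,\zeta)\mid\zeta_j=0\}$, and form the system of $m=800(N+1)$ equations which lists every $H_j$ and every $Z_j$ exactly $p$ times. On $C_3$, the operator $W_i$ is the product of $P_{Z_j}P_{H_j}$ over $j\equiv i\pmod2$. It is also the product of $P_{Z_j}^pP_{H_j}^p$ over these $j$, since projections are idempotent. Using the first form $p$ times for $W_i$ and the second form once for $W_{3-i}$, we see that a block of type $i$ is a single sweep. Relations \eqref{eq:rchain} and $r_*>0$ also hold for the proximity function of this system. By Lemma \ref{lem:chain}, switching between these two orderings gives
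\[
\limsup_{k\to\infty}r(x^k)\ge2^{m/800-1}\,r_*.
\]
\end{example}

\begin{rem}
The construction also applies to the consistent case. There Theorem \ref{thm:main}(i) gives $r(x^k)=O(k^{-1/2})$ in $\mathbb{R}^n$ and $r(x^k)=O(k^{-1/(2\kappa)})$ in Hilbert space. For cyclic projections onto linear subspaces, the rate $k^{-1/2}$ holds in Hilbert space too \cite{RZ}. For dynamic controls, the exponent in a dimension-free bound must tend to $0$ as $M\to\infty$. Indeed, set $\xi_0:=0$, which makes the three sets linear and does not affect the proof of the first assertion of Lemma \ref{lem:chain}. Let $N\ge2$, start at $\xi=(1,0,\dots,0)$, $\zeta=0$, and run the phases $2,\dots,N$. This takes $k\ge p^{N-1}$ iterations and gives $r(x^k)\ge\frac12\,10^{1-N}\ge\frac12k^{-\epsilon}$ whenever $p^\epsilon\ge10$.
\end{rem}

\subsection{The size of the perturbations}

The rate $k^{-1/2}$ in Theorem \ref{thm:main}(iii) is exact, already for alternating projections onto two intersecting sets.

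\begin{thm}\label{thm:pert}
Let $\{\beta_k\}_{k=0}^\infty$ be positive and nonincreasing, with $\sup_k\sqrt k\,\beta_k=\infty$. Then there are closed convex sets $C_1,C_2\subset\mathbb{R}^3$ containing $0$, and a sequence $x^{k+1}=P_{C_1}P_{C_2}(x^k)+e^k$ with $\|e^k\|\le\beta_{k+1}$, such that $\limsup_kr(x^k)=\infty$.
\end{thm}
\begin{proof}
If $s\ge1$ is an integer and $4s^2\le k<4(s+1)^2$, then $s\beta_{4s^2}\ge\frac14\sqrt k\,\beta_k$. So $s\beta_{4s^2}$ is unbounded, and we can choose integers $s_1,s_2,\dots$ with
\[
s_{j+1}\ge16s_j,\qquad s_j\ge j4^j,\qquad s_j\beta_{4s_j^2}\ge2+2j^24^j.
\]
Define points of $\mathbb{R}^2$ and affine functions on $\mathbb{R}^2$ by
\[
w^j:=s_j\left(4^{1-j},1\right),\qquad h_j(\xi):=\frac{j}{2s_j}\left(4^j\xi_1-\xi_2-s_j\right).
\]
Then $h_j(0)<0$, $h_j(w^j)=j$, and $h_j$ is Lipschitz with constant $\eta_j:=j4^js_j^{-1}\le1$. Also $h_j(w^i)\le0$ for $i\ne j$: if $i>j$, then $4^jw^i_1\le w^i_2$, and if $i<j$, then $4^jw^i_1=4^{j-i+1}s_i\le s_j$. The function $g:=\sup_j(h_j)_+$ is thus finite, convex and continuous, it vanishes at $0$, and $g=(h_j)_+\le j$ on the segment $[0,w^j]$.

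Let $C_1:=\mathbb{R}^2\times\{0\}$, which we identify with $\mathbb{R}^2$, let $C_2$ be the epigraph of $g$, and put $T:=P_{C_1}P_{C_2}$. Let $\xi\in[0,w^j]$. The point $T(\xi)$ minimizes $\|\cdot-\xi\|^2+g(\cdot)^2$, and $g(T(\xi))\ge h_j(T(\xi))_+\ge g(\xi)-\eta_j\|T(\xi)-\xi\|$. Hence
\[
\|T(\xi)-\xi\|^2\le g(\xi)^2-g(T(\xi))^2\le2g(\xi)\left(g(\xi)-g(T(\xi))\right)\le2j\eta_j\|T(\xi)-\xi\|,
\]
that is, $\|T(\xi)-\xi\|\le2j^24^js_j^{-1}$.

The time intervals $[2s_j^2,4s_j^2]$ are disjoint. During the $j$-th of them, let $x^k$ move from $0$ to $w^j$ and back in $2s_j^2$ equal steps, each of length at most $2s_j^{-1}$. At all other times let $x^k:=0$. Put $e^k:=x^{k+1}-T(x^k)$. For $2s_j^2\le k<4s_j^2$ we have
\[
\|e^k\|\le\left(2+2j^24^j\right)s_j^{-1}\le\beta_{4s_j^2}\le\beta_{k+1},
\]
and $e^k=0$ for all other $k$. Finally, $C_2$ lies in the epigraph of $h_j$, so $r(w^j)\ge j(1+\eta_j^2)^{-1/2}\ge j/2$.
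\end{proof}

\section{Consequences for the Superiorization Methodology}\label{sec:sm}

The SM interlaces a feasibility-seeking algorithm with steps that reduce an objective function \cite{CDH}. Its use rests on a guarantee that these steps do not destroy compatibility with the constraints, which for inconsistent problems is measured by a proximity function \cite{HGDC}. The customary guarantee requires summable step sizes, and so limits the total distance over which the objective can steer the iterates.

\begin{alg}[The superiorized GDSA algorithm]\label{alg:sm}
Given $y^0\in\mathcal{H}$, positive step sizes $\beta_k$ and directions $v^k\in\mathcal{H}$ with $\|v^k\|\le1$, set
\[
y^{k+1}:=T_k\left(y^k+\beta_kv^k\right)\qquad(k\in\mathbb{N}).
\]
\end{alg}

The directions are arbitrary and may depend on the iterates. In particular, \cite[Algorithm 5.1]{BC25} has this form, with $\beta_k$ the sum of the step sizes of its $k$-th inner loop.

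\begin{cor}\label{cor:sm}~
\begin{enumerate}
\item Let $n<\infty$ and let the data be $M$-admissible. If $\sum_k\beta_k<\infty$ or $\beta_k=O(k^{-1/2})$, then every sequence generated by Algorithm \ref{alg:sm} satisfies
\[
\limsup_{k\to\infty}r(y^k)\le\kappa^{202n}\,r_*.
\]
\item If $\{\beta_k\}_{k=0}^\infty$ is nonincreasing and is not $O(k^{-1/2})$, then there are $2$-admissible data in $\mathbb{R}^3$ with $r_*=0$ and a sequence generated by Algorithm \ref{alg:sm} along which $r$ is unbounded.
\end{enumerate}
\end{cor}
\begin{proof}
\textit{(i)} The points $x^k:=y^k+\beta_kv^k$ are generated by Algorithm \ref{alg:gdsa} with $e^k=\beta_{k+1}v^{k+1}$, and $|r(x^k)-r(y^k)|\le\beta_k\to0$. Apply Theorem \ref{thm:main}(iii).

\textit{(ii)} Take the sequence of Theorem \ref{thm:pert}, and put $y^0:=x^0$, $v^0:=0$, $y^{k+1}:=P_{C_1}P_{C_2}(x^k)$ and $v^{k+1}:=\beta_{k+1}^{-1}e^k$. Then $x^k=y^k+\beta_kv^k$, so $r(y^k)\ge r(x^k)-\beta_0$.
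\end{proof}

\begin{rem}
Corollary \ref{cor:sm} concerns proximity values. It does not assert that the iterates converge, which can fail even without perturbations, nor that the objective is reduced. Part (ii) refers to arbitrary directions, and directions derived from a particular objective may tolerate larger steps.
\end{rem}

\section{Conclusion}\label{sec:concl}

We have shown that dynamic string-averaging solves inconsistent problems in $\mathbb{R}^n$ up to a factor which does not depend on the sets, under conditions on the input operators and the control alone. The factor is polynomial in $M$ in the mean and is $M^{\Theta(n)}$ for the worst late iterates, while in Hilbert space no finite factor covers all late iterates. The guarantee in $\mathbb{R}^n$ persists under perturbations of monotone size exactly when that size is $O(k^{-1/2})$, so superiorization can use nonsummable step sizes. The absolute constants in the exponents of our upper and lower bounds are far apart, and their optimal values remain open.

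\begin{thebibliography}{99}

\bibitem{ADW} Aharoni, R., Duchet, P., Wajnryb, B.: Successive projections on hyperplanes. J. Math. Anal. Appl. 103, 134--138 (1984)

\bibitem{BCC} Baillon, J.-B., Combettes, P.L., Cominetti, R.: There is no variational characterization of the cycles in the method of periodic projections. J. Funct. Anal. 262, 400--408 (2012)

\bibitem{BRZ} Bargetz, C., Reich, S., Zalas, R.: Convergence properties of dynamic string-averaging projection methods in the presence of perturbations. Numer. Algorithms 77, 185--209 (2018)

\bibitem{BC25} Barshad, K., Censor, Y.: General perturbation resilient dynamic string-averaging for inconsistent problems with superiorization. J. Optim. Theory Appl. (2025)

\bibitem{BC26} Barshad, K., Censor, Y.: A new theorem of alternatives leading to sufficient conditions for the superiorization guarantee question of dynamic string-averaging in the inconsistent case. arXiv:2607.26489 (2026)

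\bibitem{BBL} Bauschke, H.H., Borwein, J.M., Lewis, A.S.: The method of cyclic projections for closed convex sets in Hilbert space. Contemp. Math. 204, 1--38 (1997)

\bibitem{BT1} Bauschke, H.H., Tung, T.T.: On a result by Meshulam. arXiv:2506.22553 (2025)

\bibitem{BT2} Bauschke, H.H., Tung, T.T.: Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544 (2026)

\bibitem{BCCP} Beretta, G., Cesari, T., Colomboni, R., Paudice, A.: A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980 (2026)

\bibitem{CD} Cai, X., Diakonikolas, J.: Last iterate convergence of incremental methods and applications in continual learning. arXiv:2403.06873 (2024)

\bibitem{Ceg} Cegielski, A.: Iterative Methods for Fixed Point Problems in Hilbert Spaces. Springer, Heidelberg (2012)

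\bibitem{CDH} Censor, Y., Davidi, R., Herman, G.T.: Perturbation resilience and superiorization of iterative algorithms. Inverse Problems 26, 065008 (2010)

\bibitem{CEG} Censor, Y., Eggermont, P.P.B., Gordon, D.: Strong underrelaxation in Kaczmarz's method for inconsistent systems. Numer. Math. 41, 83--92 (1983)

\bibitem{CEH} Censor, Y., Elfving, T., Herman, G.T.: Averaging strings of sequential iterations for convex feasibility problems. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 101--113. North-Holland, Amsterdam (2001)

\bibitem{CT} Censor, Y., Tom, E.: Convergence of string-averaging projection schemes for inconsistent convex feasibility problems. Optim. Methods Softw. 18, 543--554 (2003)

\bibitem{CZak} Censor, Y., Zaknoon, M.: Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review. arXiv:1802.07529 (2018)

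\bibitem{CZ} Censor, Y., Zaslavski, A.J.: Convergence and perturbation resilience of dynamic string-averaging projection methods. Comput. Optim. Appl. 54, 65--76 (2013)

\bibitem{GPR} Gubin, L.G., Polyak, B.T., Raik, E.V.: The method of projections for finding the common point of convex sets. USSR Comput. Math. Math. Phys. 7, 1--24 (1967)

\bibitem{HGDC} Herman, G.T., Gardu\~no, E., Davidi, R., Censor, Y.: Superiorization: an optimization heuristic for medical physics. Med. Phys. 39, 5532--5546 (2012)

\bibitem{Mesh} Meshulam, R.: On products of projections. Discrete Math. 154, 307--310 (1996)

\bibitem{RC} Reem, D., Censor, Y.: On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797 (2026)

\bibitem{RZ} Reich, S., Zalas, R.: Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843 (2022)

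\bibitem{Rock} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{SZ} Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proceedings of the 30th International Conference on Machine Learning, pp. 71--79 (2013)

\bibitem{Tan} Tanabe, K.: Projection method for solving a singular system of linear equations and its applications. Numer. Math. 17, 203--214 (1971)

\end{thebibliography}
\end{document}
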